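# The Logarithmic Price of Reducing Light Tails to Bounded Noise: An Exact Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attia and Koren extend analyses of algorithms from bounded noise to noise with tails $\exp(-(t/\sigma)^\gamma)$, losing logarithmic factors. We determine how much of this loss is necessary for bandit policies that, like UCB, tolerate martingale noise. The reduction needs the tail bound only for each noise variable separately, without conditioning on the past. In this generality, we prove that the optimal expected regret per suboptimal arm is
$$(1+o(1))\,\frac{\gamma}{1+\gamma}\,\sigma\log^{1+1/\gamma}n .$$
The leading term depends neither on the gaps nor on the reward distributions. The lower bound persists when the noise is known to be stationary, ergodic and $d$-wise independent Gaussian, for any fixed $d$. We also show that the noise terms in the high-probability bounds of Attia and Koren are tight in this model.

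## 1 Introduction

An analysis under bounded noise rarely needs independence. The usual proofs for stochastic gradient descent (SGD) and for the Upper Confidence Bound (UCB) algorithm only require the noise to be a martingale difference sequence (MDS). For UCB this was pointed out already by Auer et al. (2002).

Attia and Koren (2024) transfer such analyses to light-tailed noise by coupling it with bounded noise of the same mean. For bandits with tails $\exp(-(t/\sigma)^\gamma)$, they obtain expected regret of order $\log^{1+2/\gamma}(n)/\Delta$ for an arm with gap $\Delta$. Their evidence that the overhead is necessary concerns the maximum of $n$ random variables. It leaves open whether a learning problem must pay it.

Boundedness means the same thing with or without conditioning on the past, but a tail bound does not. Attia and Koren assume the conditional version. As we will see, their conclusions also hold under the marginal version, which allows, for example, noise with random volatility. A policy certified by reduction to bounded martingale noise therefore works in this larger model as well.

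We find the exact price of that robustness: each suboptimal arm costs $(1+o(1))\frac{\gamma}{1+\gamma}\sigma\log^{1+1/\gamma}n$. Thus one of the two factors $\log^{1/\gamma}n$ lost by the reduction can be removed, and the other cannot. The price is paid even on instances with independent rewards or no noise at all. For unit-variance Gaussian rewards, the classical $2\log(n)/\Delta$ becomes $\frac{2\sqrt2}{3}\log^{3/2}n$.

The lower bound concerns policies that tolerate martingale noise. A policy that only has to work for independent rewards can achieve $O(\log n)$ regret, even under a variance bound (Bubeck et al., 2013).

### 1.1 Related work

**Martingales with marginal tail bounds.** Lesigne and Volný (2001) showed that martingales concentrate more slowly under marginal exponential moment bounds than under conditional ones. Fan et al. (2012) extended this to other tail exponents. The reciprocal of our exponent $1+1/\gamma$ appears in their Bernstein-type upper bound (their Theorem 2.2). Their lower bounds multiply random signs by one random scale, a device we borrow in Section 3.3. A learner can observe such a scale, so our main lower bound needs a different construction. Our upper bound builds on the variance-aware index of Audibert et al. (2009) and the empirical Bernstein supermartingales of Fan et al. (2015) and Howard et al. (2021).

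**Lower bounds for bandits.** We follow the change-of-measure scheme of Lai and Robbins (1985). Hiding part of a mean in a rare large observation is also standard; see Bubeck et al. (2013) and, for light-tailed gradient oracles, Chen et al. (2026). Regret is known to be $\omega(\log n)$ when the scale of the rewards is unknown (Ashutosh et al., 2021; Hadiji and Stoltz, 2023). Hira et al. (2026) prove an $\omega(\log n)$ bound for rarely switching policies in Markovian bandits with hidden states. Fan and Glynn (2021) study the sensitivity of optimized policies to misspecification. In our setting all tail parameters are known, and we obtain an exact super-logarithmic rate with its constant. We are not aware of an earlier result of this kind for marginally light-tailed noise.

## 2 Main result

Fix $\gamma,\sigma>0$ and $c\ge1$. Throughout, $C$ denotes a constant that depends only on $\gamma$ and $c$ and may change between occurrences.

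**Definition 1 (marginally tailed noise).** A sequence $Y_1,Y_2,\dots$ in a finite-dimensional normed space is a *marginally $(\gamma,\sigma,c)$-tailed MDS* if, for all $i$ and $t\ge0$,
$$\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]=0,\qquad \Pr(\|Y_i\|\ge t)\le c\,e^{-(t/\sigma)^\gamma}.$$

A bandit instance has $K\ge2$ arms, and the $i$-th pull of arm $k$ returns $\mu_k+Y_{k,i}$, where $\mu_k\in[0,1]$. The noise sequences of different arms are independent. Let $\mathcal M=\mathcal M(\gamma,\sigma,c)$ be the class of instances in which each of these sequences is a marginally $(\gamma,\sigma,c)$-tailed MDS.

Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. Let $N_k(n)$ be the number of pulls of arm $k$ in $n$ rounds, so the regret is $R(n)=\sum_k\Delta_kN_k(n)$. Policies may be randomized and may know $n$. A policy is *consistent* on a class if $\mathbb E R(n)=o(n^a)$ for every instance in the class and every $a>0$.

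### 2.1 Main theorem

Define
$$\Phi(L)=\int_0^L\sigma u^{1/\gamma}\,du=\frac{\gamma}{1+\gamma}\,\sigma L^{1+1/\gamma}.$$

**Theorem 1.**

*(i) Let a policy be consistent on $\mathcal M$. For every instance in $\mathcal M$ with $\mu^\star<1$ and every suboptimal arm $k$,*
$$\liminf_{n\to\infty}\frac{\Delta_k\,\mathbb E N_k(n)}{\Phi(\log n)}\ge1. \tag{1}$$
*If the arms of the instance are stationary and ergodic, consistency is needed only on the instances of $\mathcal M$ whose arms are stationary and ergodic.*

*(ii) There is a policy, depending only on $\gamma$ and $\sigma$, such that for every instance in $\mathcal M$ and every suboptimal arm $k$,*
$$\limsup_{n\to\infty}\frac{\Delta_k\,\mathbb E N_k(n)}{\Phi(\log n)}\le1 .$$
*Moreover, for all $n\ge2$,*
$$\mathbb E R(n)\le C\sum_{k:\Delta_k>0}\left(\sigma\log^{1+1/\gamma}n+\frac{\sigma^2\log n}{\Delta_k}+\Delta_k\log n\right). \tag{2}$$

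The condition $\mu^\star<1$ leaves room to raise the mean of a suboptimal arm above $\mu^\star$. For comparison, the bound of Attia and Koren is of order $(1+\sigma^2\log^{2/\gamma}n)\sum_k\log(n)/\Delta_k$. In (2), the overhead has half the exponent and no longer multiplies $1/\Delta_k$.

### 2.2 Discussion and proof ideas

Suppose an arm of mean $\mu+D$ is to look like an arm of mean $\mu$. At each pull it can copy the worse arm, except that with probability about $D/r$ it jumps upward by $r$. This preserves its conditional mean.

With independent rewards, the tail bound caps $r$ at a constant. The probability of seeing no jump in $m$ pulls is then exponentially small in $m$, which leads to logarithmic regret.

With marginal tail bounds, the jumps can grow. If the disguise has survived so far with probability $e^{-\ell}$, the next jump may have size $\sigma\ell^{1/\gamma}$, because it can only occur on that event. One more pull then increases $\ell$ by about $D/(\sigma\ell^{1/\gamma})$, so after $m$ pulls $\Phi(\ell)\approx mD$. A consistent policy must keep pulling until $e^{-\ell}$ is roughly $1/n$, and this gives (1).

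For the upper bound, truncating at the single level $\sigma\log^{1/\gamma}n$ would give the right order but lose a factor $1+1/\gamma$. We instead test the mean by betting. When the wealth is $e^\ell$, the stake is a fraction of about $1/(\sigma\ell^{1/\gamma})$ of it. An observation $Y$ can then cause bankruptcy only if the wealth is below $e^{(|Y|/\sigma)^\gamma}$. The resulting debt is bounded by a function of $Y$ alone, so marginal tail bounds control its expectation.

## 3 Examples

We first relate the model to the reduction of Attia and Koren. We then treat Gaussian rewards and high-probability guarantees.

### 3.1 A prelude: the reduction under marginal tails

The following lemma adapts the coupling of Attia and Koren, which corrects the bias of truncation by a rare atom. Here the probability of the atom depends on the past.

**Lemma 1.** *Let $(Y_i)$ be a marginally $(\gamma,\sigma,c)$-tailed MDS, let $\delta_i>0$, and set $b_i=\sigma\max\{\log(3c/\delta_i),2/\gamma\}^{1/\gamma}$. On an extension of the probability space, there is an MDS $(\widetilde Y_i)$ with $\|\widetilde Y_i\|\le b_i$ and $\Pr(\widetilde Y_i\ne Y_i)\le\delta_i$.*

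*Proof.* Let $X_i=Y_i\mathbf 1\{\|Y_i\|\le b_i\}$ and $v_i=\mathbb E[X_i\mid Y_1,\dots,Y_{i-1}]$. Using fresh randomness, set $\widetilde Y_i=-b_iv_i/\|v_i\|$ with probability $\|v_i\|/(b_i+\|v_i\|)$, and $\widetilde Y_i=X_i$ otherwise. Then $\|\widetilde Y_i\|\le b_i$, and $\widetilde Y_i$ has mean zero given all earlier variables.

The martingale property gives $\mathbb E\|v_i\|\le\mathbb E\|Y_i-X_i\|$. Therefore
$$\Pr(\widetilde Y_i\ne Y_i)\le\Pr(\|Y_i\|>b_i)+\frac{\mathbb E\|v_i\|}{b_i}\le2\Pr(\|Y_i\|>b_i)+\frac1{b_i}\int_{b_i}^\infty\Pr(\|Y_i\|>t)\,dt .$$
Put $u=(b_i/\sigma)^\gamma\ge2/\gamma$. For $t\ge b_i$ we have $(t/\sigma)^\gamma\ge u+2\log(t/b_i)$, so the integral is at most $cb_ie^{-u}$. The total is at most $3ce^{-u}\le\delta_i$. ∎

For $\delta_i=\delta/n$, the radius $b_i$ is at most the radius used by Attia and Koren,
$$B(n,\delta)=4\sigma\max\{\log(2cn/\delta),2/\gamma\}^{1/\gamma}.$$
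Their bounds for martingale sums, SGD and UCB therefore hold under marginal tails. For UCB one couples all $K$ sequences, which replaces $n$ by $Kn$ in the radius. Conversely, Theorem 1 limits what this route can achieve, even on the independent rewards they consider.

**Corollary 1.** *Suppose a policy has expected regret at most $n^{o(1)}$, uniformly over instances whose noise sequences are MDSs bounded by $B(n,1/n)$. Then it satisfies (1) on every instance in $\mathcal M$ with $\mu^\star<1$, including the i.i.d. ones.*

*Proof.* Given an instance in $\mathcal M$, apply Lemma 1 independently to each arm with $\delta_i=1/n^2$. The original and bounded runs differ with probability at most $K/n$, so their expected regrets differ by at most $K$. Hence the policy is consistent on $\mathcal M$. ∎

### 3.2 Gaussian rewards

Knowing the noise distribution exactly does not restore logarithmic regret. Call a sequence *$d$-wise Gaussian* if any $d$ of its terms are independent $\mathcal N(0,1)$ variables. Let $\mathcal G_d$ be the class of instances in which each noise sequence is a stationary, ergodic, $d$-wise Gaussian MDS.

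**Theorem 2.** *Fix $d\ge1$ and a policy consistent on $\mathcal G_d$. On every instance with i.i.d. $\mathcal N(0,1)$ noise and $\mu^\star<1$, every suboptimal arm $k$ satisfies*
$$\liminf_{n\to\infty}\frac{\Delta_k\,\mathbb E N_k(n)}{\log^{3/2}n}\ge\frac{2\sqrt2}{3}.$$

Since $\mathcal G_d\subset\mathcal M(2,\sqrt2,1)$, Theorem 1(ii) shows that this constant is attained. The proof of Theorem 2 is in Appendix A.

### 3.3 High-probability bounds for optimization and bandits

For high-probability guarantees, the whole overhead can be necessary.

**Proposition 1.** *Let $\delta<2^{-12}$ and $L=\log(1/\delta)\le n$. Set $b=\sigma(L/2)^{1/\gamma}$ and $\Delta=\frac b8\sqrt{L/n}$. Under marginally $(\gamma,\sigma,1)$-tailed MDS noise, the following hold.*

*(i) For every method making $n$ stochastic gradient queries, there is an instance with objective $f(x)=\pm\Delta x$ on $[-1,1]$ on which the error is at least $\Delta$ with probability greater than $2\delta$.*

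*(ii) If $\Delta\le1/2$, then for every policy there is a two-armed instance with gap $\Delta$ on which $R(n)\ge b^2L/(128\Delta)$ with probability greater than $2\delta$.*

These bounds have orders $\sigma L^{1/2+1/\gamma}/\sqrt n$ and $\sigma^2L^{1+2/\gamma}/\Delta$. When $\delta\le1/n$, they match the noise terms in the SGD and UCB guarantees of Attia and Koren.

*Proof.* For a sign $s$, generate $X_1,X_2,\dots$ as follows. With probability $1-\sqrt\delta$, all equal $s\Delta$. Otherwise they are i.i.d. on $\{-b/2,b/2\}$ with mean $s\Delta$. The noise $X_i-s\Delta$ is an MDS bounded by $b$. It is nonzero with probability $\sqrt\delta=e^{-(b/\sigma)^\gamma}$, so it has the required tails.

In the second case, the relative entropy between the two laws of $(X_1,\dots,X_n)$ is at most $16n\Delta^2/b^2=L/4$. By the Bretagnolle–Huber inequality, the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. So any estimate of $s$ fails, for some $s$, with probability at least $\sqrt\delta\cdot\frac14\delta^{1/4}>2\delta$.

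For (i), use the $X_i$ as gradients, and estimate $s=+1$ exactly when the output is negative. For (ii), let the arms pay $1/2$ and $1/2+X_i$, and estimate $s=+1$ exactly when $N_2(n)>n/2$. A wrong estimate implies error at least $\Delta$ in (i), and regret at least $n\Delta/2=b^2L/(128\Delta)$ in (ii). ∎

## 4 Proof of main theorem

We derive the two parts of Theorem 1 from two key lemmas, a construction (Lemma 2) and a concentration inequality (Lemma 4). These are proved in Sections 4.3 and 4.4.

### 4.1 The lower bound

**Definition 2.** Let $\varepsilon,\rho>0$. A real random sequence $X'$ *$(\varepsilon,\rho)$-imitates* a sequence $X$ if there are numbers $\ell_m\ge0$ with $\limsup_m\Phi(\ell_m)/m\le\rho$ such that
$$\mathbb E F(X_1,\dots,X_m)\le\varepsilon+e^{\ell_m}\,\mathbb E F(X'_1,\dots,X'_m)$$
for all $m$ and all measurable $F:\mathbb R^m\to[0,1]$.

**Lemma 2.** *Let $Y$ be a real marginally $(\gamma,\sigma,c)$-tailed MDS, $D>0$ and $\varepsilon\in(0,1)$. There is a stationary, ergodic, marginally $(\gamma,\sigma,1)$-tailed MDS $Z$ such that $(D+Z_i)_i$ $(\varepsilon,D)$-imitates $Y$.*

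**Lemma 3.** *Let arm $k$ be suboptimal in an instance $\nu$. Form $\nu'$ by replacing its rewards with a sequence of mean $\mu'>\mu^\star$ that $(\varepsilon,\rho)$-imitates them. If $\mathbb E_{\nu'}R(n)=o(n^a)$ for all $a>0$, then*
$$\liminf_{n\to\infty}\frac{\mathbb E_\nu N_k(n)}{\Phi(\log n)}\ge\frac{1-\varepsilon}{\rho}.$$

*Proof.* Fix $\alpha\in(0,1)$ and let $m=\lfloor\alpha\Phi(\log n)/\rho\rfloor$. Then $\limsup_n\ell_m/\log n\le\alpha^{\gamma/(1+\gamma)}<1$.

The event $\{N_k(n)\le m\}$ is determined by the first $m$ rewards of arm $k$, the rewards of the other arms, and the policy's randomness. Let $F$ be its probability as a function of those first $m$ rewards. This function is the same in both instances. In $\nu'$, each pull of another arm costs at least $\mu'-\mu^\star$. By imitation and Markov's inequality,
$$\Pr_\nu(N_k(n)\le m)\le\varepsilon+e^{\ell_m}\frac{\mathbb E_{\nu'}R(n)}{(\mu'-\mu^\star)(n-m)}=\varepsilon+o(1).$$
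Thus $\mathbb E_\nu N_k(n)\ge(1-\varepsilon-o(1))m$. Let $\alpha\uparrow1$. ∎

*Proof of Theorem 1(i).* Choose $\mu'\in(\mu^\star,1]$ and apply Lemma 2 to the noise of arm $k$ with $D=\mu'-\mu_k$. The rewards $\mu'+Z_i$ then $(\varepsilon,D)$-imitate those of arm $k$. Substituting them gives an instance in $\mathcal M$, whose arms are stationary and ergodic if the original ones were. Apply Lemma 3, and let $\varepsilon\downarrow0$ and $\mu'\downarrow\mu^\star$. ∎

### 4.2 The upper bound

**Lemma 4.** *Let $Y_1,\dots,Y_m$ be a real marginally $(\gamma,\sigma,c)$-tailed MDS, with $S=\sum_iY_i$ and $V=\sum_iY_i^2$. For all $L\ge1$,*
$$\Pr\left(S>\sqrt{2LV}+\sigma L+\Phi(L)\right)\le C\,m^{3/2}L^{1+2/\gamma}e^{-L}.$$

*Proof of Theorem 1(ii).* Define
$$L(t,m)=x+(1+2/\gamma)\log x,\qquad\text{where } x=\log(etm^3).$$
Let $\hat\mu$ and $\hat v$ be the empirical mean and variance of the first $m$ rewards of arm $k$, both normalized by $1/m$. With $L=L(t,m)$, set
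$$U_{k,m}(t)=\hat\mu+\frac{\sqrt{2L\hat v/m}+(\sigma L+\Phi(L))/m}{1-\sqrt{2L/m}}$$
if $m>2L$, and set $U_{k,m}(t)=\infty$ if $m=0$ or $m\le2L$. In round $t$, the policy pulls an arm with the largest index, each arm being evaluated at its current number of pulls. Note that $U_{k,m}(t)$ is nondecreasing in $t$.

*The indices are optimistic.* Apply Lemma 4 to $(-Y_{k,i})_{i\le m}$. With $z=\mu_k-\hat\mu$, we have $S=mz$ and $V=m(\hat v+z^2)$. If $z>0$ and the event in the lemma does not occur, then
$$mz\le\sqrt{2Lm\hat v}+z\sqrt{2Lm}+\sigma L+\Phi(L),$$
which implies $U_{k,m}(t)\ge\mu_k$. For $z\le0$ this conclusion is immediate. Since $L\le(2+2/\gamma)x$, we have $L^{1+2/\gamma}e^{-L}\le C/(tm^3)$. Summing over $m$ gives
$$\Pr(\exists m:\ U_{k,m}(t)<\mu_k)\le C/t .$$

Fix an arm $k$ with gap $\Delta>0$. Whenever it is pulled, either a fixed optimal arm has index below $\mu^\star$, or arm $k$ has index at least $\mu^\star$. Hence
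$$\mathbb E N_k(n)\le C\log n+\sum_{m=1}^n\Pr(U_{k,m}(n)\ge\mu^\star). \tag{3}$$

*Large values of $m$.* Fix $\eta\in(0,1/4]$ and let $\bar L=L(n,n)\le C\log n$. Call $m\le n$ *large* if $L=L(n,m)$ satisfies
$$\sqrt{2L/m}\le\eta\qquad\text{and}\qquad\sigma L+\Phi(L)\le(1-3\eta)\Delta m .$$
Suppose that $m$ is large, $\hat\mu-\mu_k\le\eta\Delta$, and $\sqrt{2\bar L\hat v/m}\le\eta\Delta$. Then
$$U_{k,m}(n)-\mu_k\le\eta\Delta+\frac{1-2\eta}{1-\eta}\Delta<\Delta .$$

We bound the probability that one of the last two conditions fails using fourth moments. The tail bound gives $\mathbb E Y_{k,i}^4\le C\sigma^4$, so $\mathbb E V^2\le C\sigma^4m^2$. Burkholder's inequality (Burkholder, 1973) states that $\mathbb E S^4\le C\,\mathbb E V^2$ for any MDS. Also $\hat v\le V/m$. By Markov's inequality, every large $m$ satisfies
$$\Pr(U_{k,m}(n)\ge\mu^\star)\le\min\{1,(A/m)^2\},\qquad A=\frac{C\sigma^2\bar L}{\eta^2\Delta^2}.$$
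The large values of $m$ therefore contribute at most $2A$ to (3).

*The remaining values.* Every $m\le n$ that is not large satisfies
$$m\le M:=\frac{2\bar L}{\eta^2}+\frac{\sigma\bar L+\Phi(\bar L)}{(1-3\eta)\Delta}.$$
So $\mathbb E N_k(n)\le C\log n+2A+M$, and the choice $\eta=1/4$ proves (2).

For fixed $\eta$ and $\Delta$, the number $M$ is polylogarithmic in $n$. Every $m\le M$ thus has $L(n,m)\le L(n,M)=(1+o(1))\log n$. Using this in place of $\bar L$, the number of values $m\le n$ that are not large is at most
$$(1+o(1))\frac{\Phi(\log n)}{(1-3\eta)\Delta}.$$
The other contributions to (3) are $O(\log n)=o(\Phi(\log n))$. The policy does not depend on $\eta$, so we may let $\eta\downarrow0$. ∎

### 4.3 Proof of Lemma 2

We need two preparations, both of which are reused in Appendix A.

**Schedules.** Given $s,D>0$, let $\ell_0=1$ and define
$$r_i=s\,\ell_{i-1}^{1/\gamma},\qquad\ell_i=\ell_{i-1}+\log(1+D/r_i),\qquad w_i=e^{-\ell_{i-1}}-e^{-\ell_i}.$$
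The sequence $\ell_i$ increases to infinity, since otherwise its increments would be bounded away from zero. Hence $r_i\to\infty$ and $\ell_i-\ell_{i-1}=(1+o(1))D/r_i$. It follows that $\Phi(\ell_i)-\Phi(\ell_{i-1})\to\sigma D/s$. Together with the recursion, this gives
$$w_ir_i=De^{-\ell_i},\qquad\frac{\Phi(\ell_m)}m\to\frac{\sigma D}{s}. \tag{4}$$
In particular, $\ell_m=\Theta(m^{\gamma/(1+\gamma)})$ and $r_m=\Theta(m^{1/(1+\gamma)})$. To *shift* the schedule means to discard finitely many initial terms and reindex. Shifting preserves the recursion and (4).

**Stationarity.** The next lemma lets us construct nonstationary noise first.

**Lemma 5.** *Suppose $Z$ is an MDS and $D+Z$ $(\varepsilon,\rho)$-imitates $Y$. Then some stationary ergodic MDS $Z'$ has the same property. If $Z$ is marginally $(\gamma,\sigma,1)$-tailed, or $d$-wise Gaussian, then so is $Z'$. (We assume $\sup_i\mathbb E|Z_i|<\infty$, as holds in both cases.)*

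*Proof.* Let $T$ be integer-valued with $\Pr(T\ge m)=m^{-2}$ for $m\ge1$, so that $\mathbb E T<2$. Partition $\mathbb Z$ into blocks by a stationary renewal process with gaps distributed as $T$. Fill each block with an initial segment of an independent copy of $Z$. Let $Z'$ be the resulting sequence at positive times. It is stationary and ergodic, because it is a factor of a tower of finite mean height over an i.i.d. sequence of blocks.

Conditionally on the partition, $Z'$ is a concatenation of segments of independent copies of $Z$. It is therefore an MDS, and it inherits the tail bound or the $d$-wise Gaussian property. These properties survive averaging over the partition.

A block of length at least $m$ begins at time $1$ with probability $\Pr(T\ge m)/\mathbb E T\ge1/(2m^2)$. So Definition 2 holds for $D+Z'$ with $\ell_m+\log(2m^2)$ in place of $\ell_m$. The added term is $o(m^{\gamma/(1+\gamma)})$ and does not affect $\rho$. ∎

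*Proof of Lemma 2.* Apply Lemma 1 with $\delta_i=\varepsilon/(2i^2)$. We obtain an MDS $\widetilde Y$ that equals the whole sequence $Y$ with probability at least $1-\varepsilon$. Its bounds $b_i$ are nondecreasing and polylogarithmic in $i$. Take the schedule with $s=\sigma$. Since $r_i$ grows polynomially, we can shift the schedule so that $r_i\ge b_i+D$ for all $i$.

Let $H$ be a standard exponential variable independent of $\widetilde Y$, and set
$$Z_i=\begin{cases}\widetilde Y_i-D&\text{if }H>\ell_i,\\ r_i&\text{if }\ell_{i-1}<H\le\ell_i,\\ 0&\text{if }H\le\ell_{i-1}.\end{cases}$$

*Martingale property.* Condition on $\widetilde Y_1,\dots,\widetilde Y_{i-1}$ and on the indicators $\mathbf 1\{H>\ell_j\}$ for $0\le j<i$. These determine $Z_1,\dots,Z_{i-1}$. On $\{H\le\ell_{i-1}\}$ we have $Z_i=0$. On the complement, the conditional mean of $Z_i$ is $e^{\ell_{i-1}}(w_ir_i-De^{-\ell_i})$, which vanishes by (4).

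*Tails.* We have $|Z_i|\le r_i\mathbf 1\{H>\ell_{i-1}\}$. Thus $\Pr(|Z_i|\ge t)=0$ for $t>r_i$, while for $0<t\le r_i$,
$$\Pr(|Z_i|\ge t)\le e^{-\ell_{i-1}}=e^{-(r_i/\sigma)^\gamma}\le e^{-(t/\sigma)^\gamma}.$$

*Imitation.* On $\{H>\ell_m\}$, the first $m$ terms of $D+Z$ and $\widetilde Y$ coincide. For any $[0,1]$-valued function $F$ of these terms,
$$\mathbb E F(D+Z)\ge e^{-\ell_m}\mathbb E F(\widetilde Y)\ge e^{-\ell_m}(\mathbb E F(Y)-\varepsilon).$$
By (4), this is $(\varepsilon,D)$-imitation. Lemma 5 completes the proof. ∎

### 4.4 Proof of Lemma 4

By scaling, assume $\sigma=1$. We start with an elementary inequality. For $a>0$, $r\ge0$ and $\lambda=1/(a+r)$,
$$\exp\left(\lambda\Big(y-\frac{y^2}{2a}\Big)\right)\le1+\lambda y+\lambda|y|\,\mathbf 1\{y<-r\}\qquad\text{for all }y\in\mathbb R. \tag{5}$$
If $y<-r$, the right side equals $1$ and the left side is at most $1$. On $[-r,\infty)$, the function $\log(1+\lambda y)-\lambda y+\lambda y^2/(2a)$ vanishes at $0$ and has derivative
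$$\lambda y\left(\frac1a-\frac1{a+r+y}\right).$$
The factor in parentheses is nonnegative, so the minimum is at $0$. This proves (5).

Fix $a\ge1$ and let $\Psi(u)=au+\Phi(u_+)$. This is a convex, continuously differentiable, increasing bijection of $\mathbb R$. Define
$$T_i=\sum_{j\le i}\Big(Y_j-\frac{Y_j^2}{2a}\Big),\qquad u_i=\Psi^{-1}(T_i),\qquad W_i=e^{u_i},\qquad\lambda_i=\frac1{a+(u_{i-1})_+^{1/\gamma}} .$$
Then $W_0=1$ and $\lambda_i\le1$. The function $\Psi^{-1}$ is concave and has derivative $\lambda_i$ at $T_{i-1}$, so
$$W_i\le W_{i-1}\exp\left(\lambda_i\Big(Y_i-\frac{Y_i^2}{2a}\Big)\right).$$
Apply (5) with $r=(u_{i-1})_+^{1/\gamma}$. Its indicator can be nonzero only if $u_{i-1}<|Y_i|^\gamma$. Hence, whenever $u_{i-1}<L$,
$$W_i\le W_{i-1}+W_{i-1}\lambda_iY_i+\psi(Y_i),\qquad\psi(y)=|y|\,e^{\min\{L,|y|^\gamma\}}. \tag{6}$$

The last term depends only on $Y_i$. Splitting according to the integer part of $|Y_i|^\gamma$ and using the marginal tail bound,
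$$\mathbb E\psi(Y_i)\le c\sum_{j\ge0}(j+1)^{1/\gamma}e^{\min\{L,j+1\}-j}\le CL^{1+1/\gamma}.$$
Let $\tau$ be the first $i\le m$ with $u_i\ge L$, or $m$ if there is none. Sum (6) up to $\tau$. The multipliers $W_{i-1}\lambda_i\mathbf 1\{i\le\tau\}$ are predictable and bounded, so $\mathbb E W_\tau\le CmL^{1+1/\gamma}$. By Markov's inequality,
$$\Pr\Big(S\ge\frac V{2a}+aL+\Phi(L)\Big)=\Pr(u_m\ge L)\le\Pr(W_\tau\ge e^L)\le CmL^{1+1/\gamma}e^{-L}. \tag{7}$$

It remains to choose $a$. Except with probability $cme^{-L}$, all $|Y_i|$ are at most $L^{1/\gamma}$. In that case the integer $a^\star=\max\{1,\lceil\sqrt{V/(2L)}\,\rceil\}$ is at most $J=\lceil\sqrt m\,L^{1/\gamma}\rceil$. It also satisfies
$$\frac V{2a^\star}+a^\star L\le\sqrt{2LV}+L.$$
A union bound of (7) over $a=1,\dots,J$ proves the lemma. ∎

## Appendix A. Proof of Theorem 2

Here $\gamma=2$ and $\sigma=\sqrt2$, so $\Phi(L)=\frac{2\sqrt2}3L^{3/2}$. Let $Y$ be an i.i.d. standard Gaussian sequence, with law $G$ on $\mathbb R^{\mathbb N}$.

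**Lemma 6.** *For $d\ge1$, $D>0$ and $\varepsilon,\theta\in(0,1)$, there is a stationary, ergodic, $d$-wise Gaussian MDS $Z$ such that $D+Z$ $(\varepsilon,D/\theta)$-imitates $Y$.*

To deduce Theorem 2, take $\mu'\in(\mu^\star,1]$ and $D=\mu'-\mu_k$, and replace the rewards of arm $k$ by $\mu'+Z_i$. The new instance lies in $\mathcal G_d$. Apply Lemma 3, and let $\varepsilon\downarrow0$, $\theta\uparrow1$ and $\mu'\downarrow\mu^\star$.

To prove the lemma, we smooth the construction of Lemma 2 and subtract the low-order terms of its density. Correcting low-order terms to obtain exact $d$-wise independence is a familiar idea (Alon et al., 2003). Here the correction must also preserve the martingale property.

*Proof of Lemma 6.* Take the schedule with $s=\theta\sqrt2$, and let $b_i=\sqrt{2\log(2i^2/\varepsilon)}$. Let $\widetilde Y_i$ be independent standard Gaussians conditioned to lie in $[-b_i,b_i]$. Since $\Pr(|Y_i|>b_i)\le\varepsilon/(2i^2)$, the laws of the sequences $Y$ and $\widetilde Y$ are within total variation distance $\varepsilon$.

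Let $f_i$ be the density of $\widetilde Y_i-D$, and let $g_i$ be the density of the uniform law on $[r_i-1,r_i+1]$, both relative to $\mathcal N(0,1)$. These laws have means $-D$ and $r_i$, and
$$f_i\le A_i:=2e^{Db_i+D^2/2},\qquad g_i\le2e^{(r_i+1)^2/2}.$$
Regard $f_i$ and $g_i$ as functions of the coordinate $z_i$. Since $\sum_jw_j=e^{-\ell_0}$, the function
$$p=1-e^{-\ell_0}+\sum_{j\ge1}w_j\,g_j\prod_{i<j}f_i$$
is a probability density relative to $G$. For a finite nonempty set $I\subset\mathbb N$ with largest element $j$, define
$$h_I=\left[w_j(g_j-1)+e^{-\ell_j}(f_j-1)\right]\prod_{i\in I\setminus\{j\}}(f_i-1).$$
Integrating $h_I$ over any one coordinate in $I$ gives zero. We let $Z$ have density
$$q=p-\sum_{1\le|I|\le d}h_I .$$

*After a shift, $q$ is a density.* At most $j^d$ sets of size at most $d$ have largest element $j$. Using $w_j+e^{-\ell_j}=e^{-\ell_{j-1}}$,
$$\sum_{1\le|I|\le d}\|h_I\|_\infty\le\sum_{j\ge1}2(jA_j)^d\exp\left(\frac{(r_j+1)^2}2-\ell_{j-1}\right).$$
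The factor $(jA_j)^d$ is increasing and grows at most polynomially. The exponent is $-(1-\theta^2+o(1))\ell_{j-1}$, and $\ell_j=\Theta(j^{2/3})$. Hence the series converges. For a shifted schedule, the series is bounded by the corresponding tail of the original one. Shift far enough that it is at most $1/2$. Since $1-e^{-\ell_0}>1/2$,
$$q\ge\sum_{j\ge1}w_j\,g_j\prod_{i<j}f_i\ge0. \tag{8}$$
Also $\int q\,dG=1$, because each $h_I$ has integral zero.

*The sequence is $d$-wise Gaussian.* Fix a set $T$ of at most $d$ coordinates and integrate out all the others. In $p$, expand each remaining factor as $1+(f_i-1)$ or $1+(g_i-1)$. Since $\sum_{j'>j}w_{j'}=e^{-\ell_j}$, the result is $1+\sum_{\emptyset\ne I\subseteq T}h_I$. In the correction, exactly the terms with $I\subseteq T$ survive. So the marginal density of $q$ on $T$ equals $1$.

*The sequence is an MDS.* Let $F$ be a bounded function of $z_1,\dots,z_{i-1}$. By (4),
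$$\int z_iF\,p\,dG=(w_ir_i-De^{-\ell_i})\int F\prod_{t<i}f_t\,dG=0 .$$
We also have $\int z_iF\,h_I\,dG=0$ for every $I$:

- If $\max I>i$, integrate first over the coordinate $\max I$.
- If $\max I<i$, integrate first over $z_i$.
- If $\max I=i$, integrating over $z_i$ produces the factor $w_ir_i-De^{-\ell_i}=0$.

The correction converges uniformly, so $\int z_iF\,q\,dG=0$.

*Imitation.* Keep only the terms $j>m$ in (8). For any $[0,1]$-valued function $F$ of the first $m$ coordinates,
$$\mathbb E F(D+Z)\ge e^{-\ell_m}\mathbb E F(\widetilde Y)\ge e^{-\ell_m}(\mathbb E F(Y)-\varepsilon).$$
By (4), $\Phi(\ell_m)/m\to D/\theta$. Finally, Lemma 5 makes the sequence stationary and ergodic. ∎
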